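# Exact Kissing Numbers for Quarter-Integer Cosines in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Once its cosines are prescribed, the kissing number problem becomes a finite problem in each dimension. Root systems solve it when the cosines are multiples of $1/2$. The multiples of $1/4$ support a much richer family, including the Leech configuration and the 1146-point configurations recently found in dimension 13. We solve the problem for this cosine set in every sufficiently large dimension $n$. The maximum is $2n+16A(n,4,4)$, where $A(n,4,4)$ is the known packing number of quadruples. For large $n\equiv2,4\pmod 6$, the optimal configurations correspond bijectively to Steiner quadruple systems. We also obtain the exact value in large dimensions for cosines that are multiples of $1/3$. For every fixed denominator, we express the leading term through an extremal problem for $\{0,\pm1\}$-vectors. The dimension thresholds are not computed, and no bound on the unrestricted kissing number is claimed.

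## Introduction

The kissing number problem, which goes back to Newton and Gregory, asks for the largest set of unit vectors in $\mathbb R^n$ whose pairwise cosines are at most $1/2$. Many of the best known configurations use only a few cosines. Ma et al. [1] built their search system *PackingStar* on this observation. They fix a finite cosine set and study both the largest size it allows and the space of configurations attaining that size. They prove optimality under prescribed cosines for four generalized kissing configurations, in dimensions 12, 20, 21 and 22.

For ordinary kissing configurations, a central cosine set in [1] is
$$\{-1,\,-3/4,\,0,\,\pm1/4,\,\pm1/2\}.$$
It supports their configurations in dimension 13, as well as the minimal vectors of $E_8$, of the 16-dimensional Barnes–Wall lattice and of the Leech lattice. Their search for construction laws that persist across dimensions raises a precise question. Does one law eventually produce the optimal configurations for this set, and can they all be described?

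Earlier work gives the order of magnitude. Construction A of Leech and Sloane [2] provides $(2/3-o(1))n^3$ points. The general bound of Balla, Dräxler, Keevash and Sudakov [3] gives at most $(16+o(1))n^3$. Exact answers are known for half-integer cosines through root systems [4], for equiangular lines with many fixed angles in large dimensions [5], and in special dimensions through linear programming [6].

In this paper we determine the exact maximum in all large dimensions and describe the optimal configurations. The main difficulty is that a configuration comes with no preferred coordinates. We recover an orthonormal basis from its inner products and show that every vector of an optimal configuration, after scaling, has integer coordinates in that basis.

### Configurations with a common denominator

Following [1], let $K_{\mathcal C}(n)^*$ be the largest size of a subset of $\mathbb S^{n-1}$ whose pairwise inner products lie in $\mathcal C$. The *optimal configuration space* $\mathfrak O(n,\mathcal C)$ consists of the subsets of that size, up to orthogonal transformations. For integers $1\le r<m$, put
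$$\mathcal C_{m,r}=\{j/m:\ j\in\mathbb Z,\ -m\le j\le r\},\qquad K_{m,r}(n)=K_{\mathcal C_{m,r}}(n)^*.$$
The kissing problem with denominator $m$ is the case $r=\lfloor m/2\rfloor$. We scale all vectors by $\sqrt m$.

**Definition 1.** An *$(m,r)$-system* is a finite set of vectors of squared length $m$ whose pairwise inner products are integers at most $r$. A system in $\mathbb R^n$ *has integer coordinates* if an orthogonal transformation carries it into $\mathbb Z^n$. A system is *ternary* if it lies in $\{0,\pm1\}^n$.

A *packing* of $m$-sets is a family of $m$-sets, called blocks, any two of which share at most $m-2$ points. Its largest size on $n$ points is denoted by $A(n,4,m)$. A *Steiner quadruple system* is a packing of 4-sets that covers every triple. Given a packing $\mathcal B$ of 4-sets, Construction A gives the $(4,2)$-system
$$X(\mathcal B)=\{\pm2e_i:1\le i\le n\}\ \cup\ \{y\in\{0,\pm1\}^n:\operatorname{supp}y\in\mathcal B\}.$$

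## Results

### Exact values under natural inner products

**Theorem 1 (Optimality in high dimensions).** *For all sufficiently large $n$,*
$$K_{4,2}(n)=2n+16A(n,4,4),\qquad K_{3,1}(n)=8A(n,4,3).$$
*The same values hold for the smaller cosine sets $\{-1,0,\pm1/4,\pm1/2\}$ and $\{-1,0,\pm1/3\}$, respectively.*

The last set is the cosine set of the double-sphere kissing records of [1] in dimensions 14 and 18. Both packing numbers are known; see [7, 8, 9] and the references in [9]. Substituting them gives Table 1.

**Table 1. Exact prescribed-cosine values for sufficiently large $n$.**

| $n \bmod 6$ | $K_{4,2}(n)$ | $K_{3,1}(n)$ |
|---|---|---|
| 0 | $2n+\frac23n(n^2-3n-6)$ | $\frac43n(n-2)$ |
| 1, 3 | $2n+\frac23n(n-1)(n-3)$ | $\frac43n(n-1)$ |
| 2 | $2n+\frac23n(n-1)(n-2)$ | $\frac43n(n-2)$ |
| 4 | $2n+\frac23n(n-1)(n-2)$ | $\frac43(n^2-2n-2)$ |
| 5 | $2n+16\lfloor n(n^2-4n+1)/24\rfloor$ | $\frac43(n^2-n-8)$ |

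### The optimal configuration space

For a set $Y$ of ternary vectors and a sign vector $s\in\{\pm1\}^n$, let
$$\mathcal B_s(Y)=\{\operatorname{supp}y:\ y\in Y,\ y_is_i\ge0\text{ for all }i\}.$$
This family records the part of $Y$ in one closed orthant.

**Theorem 2 (Classification).** *Let $n$ be sufficiently large.*

*(a) Up to orthogonal transformations, the largest $(4,2)$-systems in $\mathbb R^n$ are exactly the sets $\{\pm2e_1,\dots,\pm2e_n\}\cup Y$, where $Y$ consists of ternary vectors with four nonzero entries and every $\mathcal B_s(Y)$ is a packing of maximum size.*

*(b) If $n\equiv2,4\pmod6$, then $\mathcal B\mapsto\frac12X(\mathcal B)$ induces a bijection from the isomorphism classes of Steiner quadruple systems on $n$ points to $\mathfrak O(n,\mathcal C_{4,2})$.*

By Keevash's count of designs [10], the space in (b) has $n^{(1/24+o(1))n^3}$ elements. Thus the non-uniqueness observed experimentally in [1] also occurs, on a superexponential scale, among provably optimal configurations.

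### A construction law for every denominator

Fix $m$ and $r$. Let $T(k)$ be the largest size of a ternary $(m,r)$-system in $\mathbb Z^k$, and put
$$\tau=\sup_{k\ge m}\frac{T(k)}{\binom k{r+1}},\qquad b=\binom m{r+1}.$$

**Theorem 3 (General denominators).** *Fix integers $1\le r<m$.*

*(a) As $n\to\infty$,*
$$K_{m,r}(n)=(\tau+o(1))\binom n{r+1},\qquad\text{and}\qquad \frac{2^{r+1}}b\le\tau\le(m-r)\frac{2^{r+1}}b.$$

*(b) Suppose $m\le2r+1$, as in the kissing case. The dimensions in which every largest $(m,r)$-system has integer coordinates form a set of lower density at least $(r+1)/m$.*

*(c) Suppose $r\ge m-2$. There is $\gamma>0$ such that, for all sufficiently large $n$, every $(m,r)$-system in $\mathbb R^n$ with more than $K_{m,r}(n)-\gamma n^r$ vectors has integer coordinates.*

The vectors of squared length $m$ in an integral lattice form an $(m,m-1)$-system. Part (c) therefore has the following consequence.

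**Corollary 1.** *For fixed $m\ge2$ and sufficiently large $n$, no integral lattice of rank $n$ has more vectors of squared length $m$ than $\mathbb Z^n$.*

For comparison, Regev and Stephens-Davidowitz [11] proved the bound $2\binom{n+2m-2}{2m-1}$, valid in every dimension.

## Discussion

The restriction to large dimensions is necessary. The first formula of Theorem 1 gives 1066 in dimension 13, where [1] finds 1146 points. It gives 8016 in dimension 24, where the Leech lattice has 196560. Four orthogonal copies of the Leech configuration still beat it in dimension 96. Theorem 1 shows that such exceptions occur in only finitely many dimensions. Locating the last one remains open.

Two further questions concern larger denominators. We have not evaluated $\tau$ when $r\le m-3$. We also do not know whether the conclusion of Theorem 3(b) holds in all large dimensions.

## Methods

**Recovering coordinates.** The number of points of a system in a ball has an order of magnitude that drops whenever the squared radius passes below an integer. As a result, a large subset of a ball of squared radius about $m-1$ has almost constant inner product with each vector of the system. Its centroid behaves like a coordinate vector, and these centroids account for almost all of a large system.

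Related ideas appear in [3], which projects along large equiangular subsets, and in the work of Goh and Hatami [12], which averages over subsets on which the entries of an integer matrix are almost constant. Lemma 2(c) below is a version for balls of the polynomial bound in [3].

**Making the coordinates exact.** When $m\le 2r+1$, a nearly optimal system admits $n-c$ exact integer coordinates, with $c=o(n)$. The other $c$ dimensions contribute only $O(c^2n^{r-1})$ vectors. In the dimensions covered by Theorem 3(b,c), using them as further coordinates would contribute $\Omega(cn^r)$ vectors. This forces $c=0$.

**Cited results.** The proofs of Theorems 1–3 use two results from design theory.

- Hanani [7]: Steiner quadruple systems exist for all $n\equiv2,4\pmod6$.
- Rödl [13]: for fixed $k\ge t\ge1$ and $N\to\infty$, there are $(1-o(1))\binom Nt/\binom kt$ subsets of size $k$ in an $N$-set, any two sharing fewer than $t$ points.

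**Conventions.** Implied constants depend on the fixed parameters, but never on the dimension or the configuration. A *$\rho$-ball* is a closed ball of **squared** radius $\rho$.

## Supplementary Information

### A. Counting points in balls

Write $h(y,y')=\frac12|y-y'|^2$. For an integer $d\ge1$, call a finite set *$d$-spaced* if $h(y,y')$ is an integer at least $d$ for all distinct points. An $(m,r)$-system is $(m-r)$-spaced.

**Lemma 1 (Elementary estimates).**

*(i) Let $|w|^2\le M$ and $t>0$. The points $y$ with $|y-a|^2\le\rho$ and $w\cdot(y-a)\ge t$ lie in a $(\rho-t^2/M)$-ball.*

*(ii) If a set $Q$ in a $\rho$-ball has $h\ge t>\rho$ on distinct pairs, then $|Q|\le t/(t-\rho)$.*

*(iii) Let $0<\varepsilon\le1/8$ and $R\varepsilon\le1/4$. In a family of vectors with squared lengths at most $R$ and pairwise inner products at most $\varepsilon$, each vector has inner product at most $\varepsilon-1$ with at most $2R^2$ others.*

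*(iv) For large $n$, a family of vectors in $\mathbb R^n$ with squared lengths at least $1/2$ and pairwise inner products $O(n^{-2/3})$ has at most $n+O(n^{2/3})$ members.*

*Proof.* For (i), take the centre $a+(t/M)w$.

For (ii), the average of $h$ over $Q\times Q$ is the variance of $Q$. Hence $(1-1/|Q|)t\le\rho$.

For (iii), suppose $y$ has $t$ such neighbours. Cauchy–Schwarz, applied to $y$ and their sum, gives $t^2(1-\varepsilon)^2\le R(tR+t^2\varepsilon)$. Thus $t\le2R^2$.

For (iv), normalize the $k$ vectors, and let $\xi=O(n^{-2/3})$ bound the absolute values of the off-diagonal entries of their Gram matrix $G$. Then
$$k^2=(\operatorname{tr}G)^2\le n\operatorname{tr}G^2\le n(k+k^2\xi^2),$$
so $k\le n/(1-n\xi^2)$. ∎

**Lemma 2 (Covering by smaller balls).** *Fix $\rho$ and an integer $D\ge1$. Let $P\subset\mathbb R^n$ be a $d$-spaced set in a $\rho$-ball.*

*(a) If $\rho<D+1$, then for every fixed $0<\varepsilon\le1$ the set $P$ is covered by $O(1)$ balls of squared radius $D+\varepsilon$.*

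*(b) If $\rho<D+1$, then $P$ is covered by $O(n)$ balls of squared radius $D-1/(4D)$.*

*(c) If $\rho<d+s$ for an integer $s\ge0$, then $|P|=O(n^s)$.*

*Proof.* We use the identity
$$|y-\lambda q|^2=(1-\lambda)|y|^2+2\lambda h(y,q)-\lambda(1-\lambda)|q|^2.\tag{1}$$

(a) Suppose $P$ lies in an $R$-ball centred at the origin, where $D+\varepsilon\le R\le\rho$. Cover the points with $|y|^2\le R-\varepsilon$ by one ball. Among the remaining points, choose a maximal set $Q$ with $h\ge D+1$ on distinct pairs. Lemma 1(ii) gives $|Q|=O(1)$.

Every remaining $y$ has $h(y,q)\le D\le R-\varepsilon$ for some $q\in Q$. With $\lambda=\varepsilon/(2R)$, equation (1) gives
$$|y-\lambda q|^2\le R-\lambda\varepsilon+\lambda^2R=R-\frac{\varepsilon^2}{4R}.$$
So one ball can be replaced by $O(1)$ balls whose squared radius is smaller by at least $\varepsilon^2/(4D+4)$. A bounded number of repetitions proves (a).

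(b) By (a), we may assume that $P$ lies in the $R$-ball centred at the origin, with $R=D+\varepsilon$ and $\varepsilon=1/(8D)$. Cover the points with $|y|^2\le D-1/2$ by one ball. Among the remaining points, choose a maximal set $Q$ with $h\ge D$ on distinct pairs.

Distinct points of $Q$ have inner product at most $\varepsilon$, and at most $\varepsilon-1$ if $h>D$. By Lemma 1(iii), the graph of pairs with $h>D$ has bounded degree. An independent set in this graph is a regular simplex and has at most $n+1$ points. Hence $|Q|=O(n)$.

Every remaining $y$ has $h(y,q)\le D-1$ for some $q\in Q$. With $\lambda=1/(2D)$, equation (1) gives
$$|y-\lambda q|^2\le D+\varepsilon-\tfrac32\lambda+\lambda^2D=D-\frac3{8D}.$$

(c) The case $s=0$ is Lemma 1(ii). For $s\ge1$, apply (b) with $D=d+s-1$ and use induction on $s$. ∎

In particular, for an $(m,r)$-system in $\mathbb R^n$ and fixed $\rho$, the number of its points in any $\rho$-ball is
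$$O(n^r)\ \text{ if }\rho<m,\qquad O(n^{r-1})\ \text{ if }\rho<m-1.\tag{2}$$

### B. Recovering coordinates from inner products

**Proposition 1.** *Let $X\subset\mathbb R^n$ be an $(m,r)$-system. After removing $O(n^{r+2/3})$ vectors, it has the same Gram matrix as a ternary system in $\mathbb Z^k$, where $k\le n+O(n^{2/3})$.*

*Proof.* We may assume that $n$ is large. Write $\alpha\approx\beta$ for $\alpha-\beta=O(n^{-2/3})$, and put $\varepsilon=1/(18m)$. A *cluster* is a subset of $X$ that has at least $n^{r-1/3}$ points and lies in an $(m-1+\varepsilon)$-ball. An *axis* is the centroid of a cluster.

**Step 1: axes have almost integer inner products.** Let $S$ be a cluster with centroid $u$, contained in such a ball with centre $a$. Let $|w|^2\le m$, and suppose that $w\cdot y\approx$ an integer for each $y\in X$.

By Lemma 1(i), the points of $S$ with $|w\cdot(y-a)|\ge1/3$ lie in two $(m-1-\varepsilon)$-balls. There are $O(n^{r-1})$ of them by (2). For the other points, $w\cdot y$ lies in an interval of length $2/3$. So there is a single integer $t$ such that
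$$w\cdot y\approx t\quad\text{for all but }O(n^{r-1})\text{ points }y\in S.\tag{3}$$
The exceptions form an $O(n^{-2/3})$ fraction of $S$. Averaging gives $w\cdot u\approx t$.

First take $w\in X$. This shows that every axis has almost integer inner products with $X$. We may therefore take $w$ to be an axis, which shows that axes have almost integer inner products with one another.

**Step 2: axes are almost unit vectors.** Take $w=u$, so that $|u|^2\approx t$. The centroid minimizes the mean squared distance to $S$, so $m-|u|^2\le m-1+\varepsilon$. Thus $t\ge1$.

By (3), all but $O(n^{r-1})$ points of $S$ satisfy $|y-u|^2\approx m-t$. If $t\ge2$, then (2) gives $|S|=O(n^{r-1})$, a contradiction. Hence $|u|^2\approx1$.

**Step 3: integer coordinates and remainders.** Choose a maximal family of axes $u_1,\dots,u_k$ whose pairwise inner products have nearest integer $0$. Lemma 1(iv) gives $k\le n+O(n^{2/3})$. By maximality, every axis is within $o(1)$ of some $\pm u_i$.

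For $x\in X$, let $x_i$ be the integer nearest to $x\cdot u_i$. For any set $I$ of at most $m+1$ indices,
$$0\le\Big|x-\sum_{i\in I}x_iu_i\Big|^2\approx m-\sum_{i\in I}x_i^2.$$
So at most $m$ of the $x_i$ are nonzero. Put
$$\tilde x=x-\sum_ix_iu_i,\qquad E(x,y)=x\cdot y-\sum_ix_iy_i\in\mathbb Z.$$
These sums have boundedly many nonzero terms, and therefore
$$\tilde x\cdot u_i\approx0,\qquad \tilde x\cdot\tilde y\approx\tilde x\cdot y\approx E(x,y).\tag{4}$$

**Step 4: almost all remainders vanish.** Let $B=\{x\in X:E(x,x)\ge1\}$. Choose a maximal subset $Q\subset B$ with $E\le0$ on distinct pairs. The vectors $\tilde q$, for $q\in Q$, have squared lengths between $1/2$ and $m+1$. By (4) and Lemma 1(iii), the graph of pairs in $Q$ with $E<0$ has bounded degree. By Lemma 1(iv), its independent sets have size $O(n)$. Thus $|Q|=O(n)$.

The sets $B_q=\{x\in B:E(q,x)\ge1\}$, for $q\in Q$, cover $B$. Every $x\in B_q$ satisfies $\tilde q\cdot x\ge1/2$. So $B_q$ lies in a ball of squared radius $m-1/(4m+4)$. By Lemma 2(a) with $D=m-1$, it is a union of $O(1)$ sets, each in an $(m-1+\varepsilon)$-ball.

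None of these sets is a cluster. Indeed, its centroid $u$ would satisfy $\tilde q\cdot u\ge1/2$, whereas Step 3 gives $\tilde q\cdot u=o(1)$ for every axis. Hence $|B_q|=O(n^{r-1/3})$ and $|B|=O(n^{r+2/3})$.

If $x\notin B$, then $E(x,x)=0$ and $|\tilde x|=o(1)$. By (4), $E(x,y)=0$ for every $y\in X$. So the map $x\mapsto(x_1,\dots,x_k)$ preserves inner products on $X\setminus B$.

Finally, an image vector with $|x_i|\ge2$ lies in the $(m-4)$-ball centred at $2e_i$ or $-2e_i$. By (2), there are $O(n^r)$ such vectors in all, and we remove them. ∎

### C. Ternary systems and the leading term

A *signed set* is a ternary vector with exactly $r+1$ nonzero entries. A ternary vector *covers* a signed set if it agrees with it on those entries. Each vector of a ternary $(m,r)$-system covers $b$ signed sets. Two ternary vectors that cover no common signed set have inner product at most $r$.

**Lemma 3.** *We have $2^{r+1}/b\le\tau\le(m-r)2^{r+1}/b$ and $T(N)/\binom N{r+1}\to\tau$. Moreover, if a ternary $(m,r)$-system $Y\subset\mathbb Z^k$, with $k\ge m$, leaves a fraction $p$ of the signed sets uncovered, then*
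$$\frac{|Y|}{\binom k{r+1}}+\frac{p^b}{b^2}\le\tau.\tag{5}$$

*Proof.* Suppose $t$ vectors of a system cover the same signed set. Subtracting it leaves vectors of squared length $m-r-1$ with pairwise inner products at most $-1$. Their sum has nonnegative squared length, so $t\le m-r$. Double counting gives the upper bound on $\tau$.

Now fix $Y$ and let $N\to\infty$. Take Rödl's family of $k$-sets on $N$ points, any two sharing at most $r$ points. On each member, place a copy of $Y$ transformed by an independent, uniformly random signed permutation. The union is a ternary system with
$$(1-o(1))\,|Y|\binom N{r+1}\Big/\binom k{r+1}$$
vectors. Each signed set is uncovered with probability at least $p$.

All but $O(N^{m-1})$ of the $m$-sets meet each member of Rödl's family in at most $r+1$ points. Consider a ternary vector with such a support. No two of the $b$ signed sets it covers lie on the same member, so all of them are uncovered with probability at least $p^b$. Hence, for some outcome, at least $(p^b-o(1))2^m\binom Nm$ ternary vectors of squared length $m$ cover only uncovered signed sets.

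Each of these shares a signed set with at most $b\,2^{m-r-1}\binom{N-r-1}{m-r-1}$ of them, counting itself. A greedy choice therefore adds at least
$$(p^b-o(1))\,\frac{2^{r+1}}{b^2}\binom N{r+1}$$
vectors to the system. Thus
$$\frac{|Y|}{\binom k{r+1}}+\frac{p^b}{b^2}\le\liminf_{N\to\infty}\frac{T(N)}{\binom N{r+1}}\le\tau.$$
This proves (5). Taking the supremum over $Y$ proves convergence.

For the lower bound on $\tau$, take Rödl's family of $m$-sets on $2N$ points, any two sharing at most $r$ points. Identify the points with $\pm e_1,\dots,\pm e_N$ at random. In expectation, only an $O(1/N)$ fraction of the members contain an antipodal pair. The vector sums of the other members form a ternary system, so $T(N)\ge(1-o(1))\binom{2N}{r+1}/b$. ∎

*Proof of Theorem 3(a).* Proposition 1 and the definition of $\tau$ give
$$K_{m,r}(n)\le\tau\binom n{r+1}+O(n^{r+2/3}).$$
Also $K_{m,r}(n)\ge T(n)$. Now apply Lemma 3. ∎

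### D. From approximate to exact coordinates

Throughout this section we assume $m\le2r+1$.

**Proposition 2.** *Let $X\subset\mathbb R^n$ run through a sequence of $(m,r)$-systems with $n\to\infty$ and $|X|\ge(\tau-o(1))\binom n{r+1}$. Then $\mathbb R^n$ contains $n-o(n)$ orthonormal vectors, each having integer inner product with every vector of $X$.*

*Proof.* Let $Y\subset\mathbb Z^k$ be the ternary system given by Proposition 1. By (5), we have $k=n+o(n)$, and $Y$ covers all but $o(n^{r+1})$ signed sets. By (2), each coordinate lies in the supports of $O(n^r)$ vectors of $Y$, and each pair of coordinates lies in $O(n^{r-1})$ supports.

**Step 1: removing sparse coordinates.** For all but $o(n)$ coordinates, at least half of the signed sets involving that coordinate are covered. Each such coordinate lies in $\Omega(n^r)$ supports. Delete the other coordinates, together with every vector using them. This removes $o(n^{r+1})$ vectors in total, and $o(n^r)$ vectors at each retained coordinate.

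Keep the notation $Y\subset\mathbb Z^k$. We still have $k=n+o(n)$, and all but $o(n^{r+1})$ signed sets are still covered. Now every coordinate lies in $\Omega(n^r)$ supports.

Among the vectors with $y_i\ne0$, an $O(1/n)$ fraction have $y_j\ne0$, for any given $j\ne i$. Hence, for every $a\in\mathbb R^k$ and every $i$,
$$\operatorname*{average}_{y\in Y,\ y_i\ne0}\ \big|a_i-y_i\,(a\cdot y)\big|=O\big(\|a\|_1/n\big).\tag{6}$$

**Step 2: $Y$ spans $\mathbb R^k$ for large $n$.** Otherwise, along a subsequence, there is a vector $a$ orthogonal to $Y$ with $\|a\|_\infty=1$. Equation (6) gives $\|a\|_1=\Omega(n)$. Put $W(t)=\{i:|a_i|\ge t\}$. Then $|W(\beta)|=\Omega(n)$ for some constant $\beta>0$.

Let $\lambda=(r+1)/r$, and suppose that $|W(t)|=\Omega(n)$ for some $t>0$. There are $\Omega(n^{r+1})$ signed sets supported in $W(t)$ whose signs agree with those of $a$. Almost all of them are covered, so $\Omega(n^{r+1})$ vectors $y\in Y$ cover at least one.

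For such a vector, the covered entries contribute at least $(r+1)t$ to $a\cdot y=0$. There are only $m-r-1\le r$ other nonzero entries. One of them must therefore have its index in $W(\lambda t)$. Since each coordinate lies in $O(n^r)$ supports, $|W(\lambda t)|=\Omega(n)$.

Starting from $t=\beta$, a bounded number of repetitions makes $W(t)$ nonempty for some $t>1$. This is a contradiction.

**Step 3: integrality.** Since $Y$ spans $\mathbb R^k$, its identification with a subset of $X$ extends to a linear isometric embedding $\mathbb R^k\to\mathbb R^n$. We regard $e_1,\dots,e_k$ as vectors of $\mathbb R^n$.

Let $z$ be any vector of $X$, and put $a_i=z\cdot e_i$. Then $\|a\|_1\le\sqrt{mk}$, and $a\cdot y\in\mathbb Z$ for all $y\in Y$. By (6), each $a_i$ is within $O(n^{-1/2})$ of an integer.

Write $a=a'+f$ with $a'\in\mathbb Z^k$ and $\|f\|_\infty=O(n^{-1/2})$. For $y\in Y$, the number $f\cdot y$ is an integer of absolute value less than one, so it is zero. Step 2 gives $f=0$. ∎

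Let $Z(n)$ be the largest size of an $(m,r)$-system contained in $\mathbb Z^n$. For $\eta>0$, call $n$ *$\eta$-steep* if
$$Z(n)-Z(n-c)\ge\eta\,c\,n^r\qquad\text{for all integers }1\le c\le n/2.$$

**Proposition 3.** *Fix $\eta>0$. If $n$ is $\eta$-steep and sufficiently large, then every $(m,r)$-system in $\mathbb R^n$ with more than $Z(n)-\frac\eta2n^r$ vectors has integer coordinates. In particular, $K_{m,r}(n)=Z(n)$.*

*Proof.* Suppose there is a sequence of counterexamples $X$ with $n\to\infty$. Choose a largest orthonormal family having integer inner products with $X$, and let its size be $n-c$. Then $c\ge1$. Since $Z(n)\ge T(n)$, Proposition 2 applies and gives $c=o(n)$.

Write each $x\in X$ as $(a,w)$, with $a\in\mathbb Z^{n-c}$ and $w\in\mathbb R^c$. The components $w$ have integer inner products with one another. We count the vectors according to the integer $j=|w|^2$, using Lemma 2(c).

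- **$j=0$.** There are at most $Z(n-c)$ vectors.
- **$j=1$.** There are none, since $w$ would extend the orthonormal family.
- **$2\le j\le r+1$.** The distinct components $w$ are 1-spaced and lie in a $j$-ball, so there are $O(c^j)$ of them. For each $w$, the components $a$ are $(m-r)$-spaced and lie in an $(m-j)$-ball, so there are $O(n^{r+1-j})$ of them.
- **$j\ge r+2$.** Put $s=j-m+r+1$, so that $s\ge2r+3-m\ge2$. There are $O(n^{m-j})=O(n^{r+1-s})$ possible components $a$. For each $a$, the components $w$ are $(m-r)$-spaced and lie in a $j$-ball, so there are $O(c^s)$ of them.

Each of the last two cases contributes $O(c^2n^{r-1})=o(cn^r)$ vectors. Therefore
$$|X|\le Z(n-c)+o(cn^r)\le Z(n)-(\eta-o(1))\,cn^r.$$
This contradicts the assumed size of $X$. ∎

*Proof of Theorem 3(b).* Put $\varphi(n)=\big((r+1)!\,Z(n)/\tau\big)^{1/(r+1)}$. Since $T(n)\le Z(n)\le K_{m,r}(n)$, we have $\varphi(n)=n+o(n)$.

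In any system in $\mathbb Z^n$, some coordinate is used by at most an $m/n$ fraction of the vectors. Deleting those vectors gives $Z(n-1)\ge(1-m/n)Z(n)$. Hence
$$\varphi(n)-\varphi(n-1)\le\frac m{r+1}+o(1).$$

Fix $0<\delta<1$. Call $n$ a *record* if $\varphi(n)-\delta n\ge\varphi(n')-\delta n'$ for all $n'<n$. The running maximum of $\varphi(n)-\delta n$ is $(1-\delta+o(1))n$. It increases only at records, each time by at most $m/(r+1)+o(1)$. So the records have lower density at least $(1-\delta)(r+1)/m$.

At a large record, $\varphi(n)-\varphi(n-c)\ge\delta c$ and $\varphi(n-c)\ge n/3$ for $1\le c\le n/2$. Such a record is $\eta$-steep with $\eta=\tau\delta/(3^r\,r!)$. Apply Proposition 3, and then let $\delta\to0$. ∎

### E. Exact values and optimal configurations

The next lemma is a standard averaging argument. For its use with signed Johnson graphs, see Cherkashin and Kiselev [14].

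**Lemma 4 (Averaging over orthants).** *Let $m\ge3$ and $r=m-2$.*

*(i) A ternary and a non-ternary integer vector, both of squared length $m$, have inner product at most $m-2$.*

*(ii) A set $Y$ of ternary vectors of squared length $m$ is an $(m,m-2)$-system if and only if every $\mathcal B_s(Y)$ is a packing.*

*(iii) We have $T(n)=2^mA(n,4,m)$. A ternary system attains this value if and only if every $\mathcal B_s(Y)$ has maximum size.*

*Proof.* Two integer vectors of squared length $m$ have inner product $m-1$ exactly when they differ by $\pm1$ in two coordinates and agree elsewhere. They then lie in a common closed orthant. Since their lengths are equal, one absolute value increases from some $t$ to $t+1$, and the other decreases from $t+1$ to $t$. So they have the same multiset of absolute values, which proves (i).

Within a closed orthant, the inner product of two ternary vectors is the size of the intersection of their supports. This proves (ii).

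Each $y\in Y$ lies in $2^{n-m}$ closed orthants, so
$$|Y|=2^{m-n}\sum_s|\mathcal B_s(Y)|\le2^mA(n,4,m),$$
with the stated equality condition. Taking all signs on the blocks of one maximum packing attains the bound. ∎

**Lemma 5 (Adding one point).** *For fixed $m\ge3$, we have $A(n+1,4,m)-A(n,4,m)=\Omega(n^{m-2})$.*

*Proof.* Let $\mathcal B$ be a maximum packing on $n$ points. There are $\Omega(n^m)$ sets $M$ of size $m$ outside $\mathcal B$. For each, let $F(M)$ consist of $M$ and the at most $m$ blocks meeting it in $m-1$ points.

A fixed $(m-2)$-set lies in $O(n)$ blocks. It therefore lies in a member of $F(M)$ for only $O(n^2)$ choices of $M$. So we can greedily select $\Omega(n^{m-2})$ sets $M$ such that members of different families $F(M)$ share at most $m-3$ points.

Introduce a new point $\infty$. For each selected $M=\{v_1,\dots,v_m\}$, with indices modulo $m$, make the following changes. Whenever $\mathcal B$ has a block
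$$B_i=(M\setminus\{v_i\})\cup\{w_i\},$$
replace $v_{i+1}$ in that block by $\infty$. Then add $M$ as a block.

We check that the result is a packing.

- A modified block meets an unmodified old block in no more points than before.
- An added block meets every other block in at most $m-2$ points, by construction.
- Modified blocks from different families share $\infty$ and at most $m-3$ other points.
- Within one family, $w_i\ne w_j$ for $i\ne j$, since $\mathcal B$ is a packing. The two modified blocks share only $\infty$ and $M\setminus\{v_i,v_{i+1},v_j,v_{j+1}\}$. As $m\ge3$, this is at most $m-2$ points.

Each selected $M$ increases the number of blocks by one. ∎

*Proof of Theorem 3(c).* The conditions $r\ge1$ and $r\ge m-2$ imply $m\le2r+1$.

If $r=m-1$, then $Z(n)$ counts all integer vectors of squared length $m$. Hence $Z(n)-Z(n-1)\ge2^m\binom{n-1}{m-1}$.

If $r=m-2$, Lemma 4 gives
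$$Z(n)=2^mA(n,4,m)+Z'(n),\tag{7}$$
where $Z'(n)$ is the largest size of a system of non-ternary vectors in $\mathbb Z^n$. The function $Z'$ is nondecreasing, so Lemma 5 applies.

In both cases $Z(n)-Z(n-1)=\Omega(n^r)$. Thus all large $n$ are $\eta$-steep for one fixed $\eta>0$, and Proposition 3 completes the proof. ∎

*Proof of Theorem 1.* By Theorem 3(c), the optimum for large $n$ is given by (7). For $m=3$ there are no non-ternary vectors. For $m=4$ they are the $2n$ vectors $\pm2e_i$, which form a system. This gives both formulas.

Taking all signs on a maximum packing produces no inner product $-2$ when $m=3$. Likewise, $X(\mathcal B)$ has no inner product $-3$. So the two smaller cosine sets attain the same values. ∎

*Proof of Theorem 2.* Part (a) follows from Theorem 3(c) and Lemma 4.

For (b), Hanani's theorem shows that the maximum packings are exactly the Steiner quadruple systems. Let $Y$ be as in (a). Changing the sign $s_i$ does not change the blocks of $\mathcal B_s(Y)$ that avoid $i$. These blocks determine the whole Steiner system, since the triples avoiding $i$ that they leave uncovered must each be completed by $i$. Hence $\mathcal B_s(Y)$ is one system $\mathcal B$, independent of $s$, and the configuration is $X(\mathcal B)$.

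It remains to recover $\mathcal B$ from the geometry. In $X(\mathcal B)$, each vector $\pm2e_i$ has inner product $2$ with $\frac43(n-1)(n-2)$ vectors. For a ternary vector, the corresponding number is
$$4+4+6\cdot4\cdot\frac{n-4}2=12n-40.$$
The three terms count coordinate vectors, vectors on the same block, and vectors on other blocks through one of its six pairs.

These two numbers differ for $n>8$. Any isometry from $X(\mathcal B)$ to $X(\mathcal B')$ therefore permutes the vectors $\pm2e_i$. It is a signed permutation of the coordinates and induces an isomorphism from $\mathcal B$ to $\mathcal B'$. Conversely, isomorphic systems give isometric configurations. ∎

## References

1. C. Ma, T. Tao Zhaowei, P. Li, M. Liu, H. Chen, Z. Mao, Y. Cheng, Y. Qi and Y. Yang. Finding kissing numbers with game-theoretic reinforcement learning. arXiv:2511.13391.
2. J. Leech and N. J. A. Sloane. Sphere packings and error-correcting codes. *Canad. J. Math.* 23 (1971), 718–745.
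3. I. Balla, F. Dräxler, P. Keevash and B. Sudakov. Equiangular lines and spherical codes in Euclidean space. *Invent. Math.* 211 (2018), 179–212.
4. P. J. Cameron, J.-M. Goethals, J. J. Seidel and E. E. Shult. Line graphs, root systems, and elliptic geometry. *J. Algebra* 43 (1976), 305–327.
5. Z. Jiang, J. Tidor, Y. Yao, S. Zhang and Y. Zhao. Equiangular lines with a fixed angle. *Ann. of Math.* 194 (2021), 729–743.
6. P. Delsarte, J.-M. Goethals and J. J. Seidel. Spherical codes and designs. *Geom. Dedicata* 6 (1977), 363–388.
7. H. Hanani. On quadruple systems. *Canad. J. Math.* 12 (1960), 145–157.
8. J. Schönheim. On maximal systems of $k$-tuples. *Studia Sci. Math. Hungar.* 1 (1966), 363–368.
9. J. Bao and L. Ji. The completion determination of optimal $(3,4)$-packings. *Des. Codes Cryptogr.* 77 (2015), 217–229.
10. P. Keevash. Counting designs. *J. Eur. Math. Soc.* 20 (2018), 903–927.
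11. O. Regev and N. Stephens-Davidowitz. A simple proof of a reverse Minkowski theorem for integral lattices. arXiv:2306.03697.
12. M. K. Goh and H. Hatami. Block complexity and idempotent Schur multipliers. arXiv:2506.21752.
13. V. Rödl. On a packing and covering problem. *European J. Combin.* 6 (1985), 69–78.
14. D. Cherkashin and S. Kiselev. Independence numbers of Johnson-type graphs. *Bull. Braz. Math. Soc.* 54 (2023).
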